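# The Computational Cost of Functional Adaptive Model Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional index models can be estimated at a polynomial rate, while unstructured functional regression typically has logarithmic rates. This article asks how much of that advantage survives when the estimator has to be computed. We study the FAME model of James and Silverman with fully observed curves, boundedly many ridge functions of smoothness $s>1$, and directions of regularity $\alpha>1/2$. For sub-Gaussian scores, $n$ observations and running time polynomial in $T$, where $n\le T\le\exp(n^{c_0})$ for a small $c_0>0$, we attain the squared error $\{(\log T)^{2\alpha}\log n\}^{-s}$. No algorithm making $T$ statistical queries of tolerance $1/n$ improves this order in the worst case, even with one term and a known Gaussian predictor law. For logistic responses, $(\log n)^{-(2\alpha+1)s}$ is the minimax rate among all polynomial-time estimators, provided that worst-case lattice decoding requires exponential quantum time. The same quantity is also a threshold for the signal. Suppose that the scores are Gaussian with an unknown, well-conditioned covariance and that the indices are uncorrelated. Once the nonlinear part of every term has variance above a constant multiple of this quantity, a polynomial-time estimator attains the unrestricted minimax rate $n^{-2s/(2s+1)}+n^{-2\alpha/(2\alpha+1)}$.

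*Some key words:* Computational lower bound; Functional predictor; Lattice decoding; Minimax rate; Projection pursuit regression; Statistical query.

## 1 Introduction

Nonlinear regression of a scalar $Y$ on a curve $X(t)$ needs structure. If the regression functional is only assumed to be smooth, errors typically decay like a power of $\log n$ (Mas, 2012). James and Silverman (2005) supplied such structure by adapting projection pursuit (Friedman and Stuetzle, 1981). In their functional adaptive model estimation (FAME), the linked mean of $Y$ is

$$F(X)=\sum_{k=1}^r f_k(Z_k),\qquad Z_k=\int X(t)\beta_k(t)\,dt, \tag{1}$$

where the $f_k$ and $\beta_k$ are unknown and the indices $Z_k$ are uncorrelated. They fitted (1) by alternating nonconvex optimization and developed asymptotic theory for a finite basis. Chen, Hall and Müller (2011) proved polynomial convergence in the infinite-dimensional single-index model and presented this as the main advantage over fully nonparametric methods. Related theory is given by Ferraty *et al.* (2013) and Fan, James and Radchenko (2015). These results do not say how long it takes to find a sufficiently good optimum. Balasubramanian, Müller and Sriperumbudur (2025) avoid the search over directions by Stein's identity, which requires a single Gaussian index with $Ef'(Z)\neq0$.

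We determine what accuracy can be guaranteed in a given amount of time. Write

$$\rho_n=n^{-\frac{2s}{2s+1}}+n^{-\frac{2\alpha}{2\alpha+1}},\qquad \psi(n,T)=\{(\log T)^{2\alpha}\log n\}^{-s},\qquad \psi_n=\psi(n,n).$$

With unlimited computation the minimax risk has order $\rho_n$. With time polynomial in $T$, for $n\le T\le\exp(n^{c_0})$, we attain $\psi(n,T)$ for sub-Gaussian scores. This is optimal for statistical query algorithms. In the logistic model, under a worst-case lattice hypothesis, $\psi_n$ is optimal among all polynomial-time estimators. In these senses the logarithmic rate returns, even for $r=1$.

For Gaussian scores and uncorrelated indices, the difficulty is confined to weak terms. If every term has nonlinear variance at least $C_0\psi_n$, we attain $\rho_n$ in polynomial time. No starting value, monotonicity or condition on $Ef_k'(Z_k)$ is needed. For non-Gaussian scores, a strong signal does not remove the statistical query barrier.

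Computational gaps for index models are well known in finite dimensions. Damian *et al.* (2024) determine how the cost grows with the dimension for a fixed Gaussian single-index link. Oko *et al.* (2024) and Latourelle-Vigeant and Misiakiewicz (2026) treat several indices. Oscillating ridge functions were used as hard instances by Song *et al.* (2017) and Shamir (2018). Song, Zadik and Bruna (2021) connected them to lattices through the continuous learning with errors problem of Bruna *et al.* (2021), which builds on Regev (2009). Our lower bounds use these instances and this reduction scheme. We carry out the reduction again because the sharp rate requires exponentially many samples and logistic responses.

In the functional problem there is no given dimension, and the least favorable dimension and frequency both depend on $n$ and $T$. To our knowledge, the resulting rate, the estimator that matches it and the threshold are new. Our estimators draw on random Fourier features (Barron, 1993; Rahimi and Recht, 2007) and on the Fourier form of Stein's identity in Zhu and Zeng (2006).

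Section 2 describes the model and two fitting procedures. Section 3 states the main results, Section 4 gives three extensions, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Model and fitting procedures

Fix an orthonormal basis $\{\phi_j\}$ of $L^2[0,1]$ and a number $a>1/2$, and write

$$X(t)=\sum_{j\ge1}j^{-a}\xi_j\phi_j(t).$$

We observe $n$ independent copies of $(X,Y)$, and hence the scaled scores $\xi=(\xi_j)$. The $\phi_j$ need not be principal component curves. With $\theta_{kj}=j^{-a}\int\beta_k\phi_j$ we have $Z_k=\langle\theta_k,\xi\rangle$. The directions lie in

$$\Theta=\Big\{\theta:\sum_j j^{2\alpha}\theta_j^2\le R^2\Big\},\qquad \alpha\ge a,\quad R\ge2.$$

For a Fourier basis, this gives $\beta_k$ Sobolev smoothness $\alpha-a$. The ridge functions lie in the Hölder ball $\mathcal H^s(B)$ on $\mathbb R$, with $s>1$. That is, their derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$, and the last is Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

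Given $X$, the response has density

$$p(y\mid F)=\exp\{yF-b(F)\}$$

with respect to a fixed measure, where $b$ is finite on $\mathbb R$ and $b''>0$. Its mean is $\mu=b'(F)$. This covers Gaussian regression with known variance, logistic regression and Poisson regression. The risk is $E\|\hat F-F\|^2$, where $\|\cdot\|$ is the $L^2$ norm under the law of $X$. Euclidean norms are written $|\cdot|$, coordinate vectors $e_j$, and sample means $P_n$.

Running time refers to a randomized Turing machine that reads binary digits of the scores and responses. It includes fitting the model and evaluating $\hat F$ at a new curve. We take fixed parameters and $b$ to be efficiently computable and, as usual, suppress rounding at polynomially many bits. For a time parameter $T\ge n$, put

$$L=\log n,\qquad D=\lceil\log T\rceil,\qquad \Gamma=D^\alpha L^{1/2},$$

so that $\psi(n,T)\asymp\Gamma^{-2s}$. The number of terms is unknown but at most $r_0$. The constant $K$ is specified in Section 3, and $C_1,\dots,C_4$ and $\varepsilon$ are chosen in the proofs.

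### 2.1 A fitting procedure for general predictors

For $j\le n$ let $w_j=(D/j)^{2\alpha}$ and $\bar w_j=\min(1,w_j)$. Define

$$Q=\sum_{j\le n}\bar w_j\xi_j^2,\qquad \kappa=\frac{L}{4C_1D},\qquad W=e^{\kappa Q/2}\,1\{Q\le C_1D\}\le n^{1/8}.$$

Draw $M=\lceil n^2e^{C_2D}\rceil$ independent frequencies $u_l$ from $\Pi=\bigotimes_{j\le n}N(0,\kappa w_j)$. Form the $2M$ features

$$W\cos\langle u_l,\xi\rangle,\qquad W\sin\langle u_l,\xi\rangle .$$

Minimize $P_n(G^2-2YG)$, to within $1/n$, over linear combinations $G$ of the features whose coefficients have $\ell_1$ norm at most $\Lambda=C_3\Gamma^{2r_0}$. Clip the fit to $[b'(-r_0B),b'(r_0B)]$ and apply $(b')^{-1}$.

This is a single convex program, and it estimates no directions. The weight $W$ undoes the damping caused by averaging over inexact frequencies. It produces the factor $(\log n)^{-s}$ in $\psi(n,T)$.

### 2.2 A fitting procedure for Gaussian predictors

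Put

$$J=\lceil n^{1/(2\alpha+1)}\rceil,\qquad N=\lceil n^{1/(2s+1)}\rceil,\qquad \eta=n^{(r_0+2)\varepsilon}J^{-\alpha},\qquad D_1=C_4D.$$

For each integer $|l|\le\sqrt N$, divide $[l,l+1)$ into $\lceil N/(1+l^2)\rceil$ equal pieces. Let $\mathcal P$ be the set of piecewise polynomials of degree $\lceil s\rceil-1$ that vanish outside these pieces and have coefficients, about each left endpoint, bounded by $B$. This set is convex and uniformly bounded, and it has dimension $O(N)$.

Split the sample into four equal parts, one for each step below. Carry out Steps 1–3 for every $r\le r_0$. To *fit* a class means to minimize $P_n\{b(G)-YG\}$ over it, to within $1/n$.

*Step 1: find the span of the directions.* Let $\mathcal N$ consist of the points of $\Theta$ that are supported on the first $D_1$ coordinates and have entries in $D_1^{-\alpha-1/2}\mathbb Z$. Let

$$\mathcal U=\Big\{\sum_{k=1}^r x_k\theta_k^\circ:\ \theta_k^\circ\in\mathcal N,\ x\in(n^{-1}\mathbb Z)^r,\ |x|\le3\Gamma\Big\}.$$

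With $\hat\Sigma_J=P_n\xi_{1:J}\xi_{1:J}^\top$, compute for each $u\in\mathcal U$

$$\hat S(u)=\hat\Sigma_J^{-1}P_n\big(Y\xi_{1:J}e^{i\langle u,\xi\rangle}\big)-iu\,P_n\big(Ye^{i\langle u,\xi\rangle}\big).$$

(If $\hat\Sigma_J$ has an eigenvalue below $1/(2K)$, output $\hat F=0$.) From the real and imaginary parts of these vectors, choose $r$ in succession, each farthest from the span of those already chosen. Call their span $\hat V$. List all $r$-tuples $(\tilde\theta_k)$ from a grid that forms an $\eta/2$-net of the ball of radius $R$ in $\hat V$.

*Step 2: estimate derivatives.* For each tuple, put $\tilde Z_k=\langle\tilde\theta_k,\xi\rangle$ and fit $\sum_k\tilde f_k(\tilde Z_k)$ with $\tilde f_k\in\mathcal P$. Let $\dot f_k(z)$ be $\{\tilde f_k(z+h)-\tilde f_k(z)\}/h$ clipped to $[-B,B]$, where $h=n^{-1/16}$.

*Step 3: linearize.* For each tuple, fit the convex class

$$\sum_k g_k(\tilde Z_k)+1\{|\xi_{1:J}|^2\le2KJ\}\sum_k\dot f_k(\tilde Z_k)\langle v_k,\xi\rangle,\qquad g_k\in\mathcal P,\ v_k\in\mathbb R^J,\ |v_k|\le\eta. \tag{2}$$

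*Step 4: select.* Return the fit from Step 3 that has the largest likelihood on the last part of the sample.

## 3 Asymptotic theory

We use the following assumptions.

**A-1** Model (1) holds with $1\le r\le r_0$, $f_k\in\mathcal H^s(B)$ and $\theta_k\in\Theta$.

**A-2** $E\exp\langle v,\xi\rangle\le\exp(K|v|^2/2)$ for all $v\in\ell_2$, where $K\ge1$.

**A-3** The sequence $\xi$ is centered Gaussian with an unknown covariance $\Sigma$ satisfying $K^{-1}I\le\Sigma\le KI$. The indices are uncorrelated and have unit variance.

Under A-3, which implies A-2, the vector $Z=(Z_1,\dots,Z_r)$ is standard normal. We measure the strength of the signal by

$$\Delta=\min_{v\in\mathbb R^r,\ |v|=1}E\operatorname{Var}\{F\mid(I-vv^\top)Z\}.$$

This is the variance lost by discarding the least useful direction. For one term, $\Delta=\operatorname{Var}F$. In general, as shown in Appendix B,

$$\Delta\ge\min_k\ \min_{c,c'\in\mathbb R}E\{f_k(Z_k)-c-c'Z_k\}^2. \tag{3}$$

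Let $\mathcal S$ be the class of laws satisfying A-1 and A-2. Let $\mathcal G(\delta)$ be the class satisfying A-1 and A-3 with $\Delta\ge\delta$. Unless stated otherwise, constants depend only on $s,\alpha,B,R,K,r_0$ and the response family. All results are for sufficiently large $n$ and

$$n\le T\le\exp(n^{c_0}), \tag{4}$$

where $c_0>0$ is a small constant.

The following benchmark comes from standard arguments.

**Proposition 1** *There is $\delta_0>0$ such that, without restrictions on computation, the minimax risk over $\mathcal S$, and over $\mathcal G(\delta)$ for each $0\le\delta\le\delta_0$, has order $\rho_n$.*

Our two upper bounds are as follows.

**Theorem 1** *The estimator of Section 2.1 runs in time $T^C$ and has risk at most $C\psi(n,T)$ uniformly over $\mathcal S$.*

**Theorem 2** *There is a constant $C_0$ such that the estimator of Section 2.2, which runs in time $T^C$, has risk at most $C\rho_n$ uniformly over $\mathcal G\{C_0\psi(n,T)\}$.*

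A *statistical query algorithm* (Kearns, 1998) adaptively submits functions $q(X,Y)$ with $|q|\le1$. For each it receives an arbitrary number within a stated tolerance of $Eq$. Its computation between queries is unrestricted. This framework models methods that use the data through averages, such as likelihood values and gradients. We allow tolerance $1/n$, which is finer than the sampling error $n^{-1/2}$.

**Theorem 3** *Let the scores be independent standard normal. For every randomized algorithm making at most $T$ queries of tolerance $1/n$, there is a one-term model in $\mathcal G\{c\psi(n,T)\}$, and a valid way of answering the queries, for which the risk is at least $c\psi(n,T)$. Conversely, $T^C$ such queries suffice for risk $C\psi(n,T)$ over $\mathcal S$.*

Replacing $T$ by a fixed power of $T$ changes $\psi(n,T)$ only by a constant factor. The two bounds therefore match.

To cover arbitrary algorithms we need a complexity hypothesis. Let $\lambda(\mathcal L)$ be the length of the shortest nonzero vector of a full-rank lattice $\mathcal L\subset\mathbb R^d$. In the *decoding problem* one is given a basis and a point within $\lambda(\mathcal L)/(17\sqrt d)$ of $\mathcal L$, and must find the nearest lattice point. Inputs have length polynomial in $d$.

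**A-4** There is $c_*>0$ such that every quantum algorithm running in time $2^{c_*d}$ has, in each sufficiently large dimension, an instance of the decoding problem on which it succeeds with probability below $2/3$.

This is an unproved hypothesis about worst-case instances. Decoding is at least as hard as approximating $\lambda(\mathcal L)$ within a factor of order $d$ (Lyubashevsky and Micciancio, 2009). The algorithms known to us for these problems, including those obtained from recent shortest vector algorithms (Hhan, 2026), take exponential time.

**Theorem 4** *Consider one-term logistic models in $\mathcal G(0)$ with independent standard normal scores.*

*(i) Assume A-4 and fix $\gamma\ge1$. There is $c_\gamma>0$ such that every estimator running in time $n^\gamma$ has, for all large $n$, risk at least $c_\gamma\psi_n$ at some such model with $\operatorname{Var}F\ge c_\gamma\psi_n$.*

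*(ii) Without assuming A-4, suppose that a polynomial-time estimator has maximal risk $O(n^{-\gamma'})$ over these models for some $\gamma'>0$. Then the decoding problem is solvable in quantum polynomial time.*

Taking $T=n$ in Theorems 1 and 2, and combining them with Proposition 1 and Theorem 4, gives the main conclusion.

**Corollary 1** *Consider the logistic model, assume A-4, and fix a sufficiently large $\gamma$. Among estimators running in time $n^\gamma$, the best order of the maximal risk over $\mathcal G(\delta_n)$ is*

$$\begin{cases}(\log n)^{-(2\alpha+1)s},&0\le\delta_n\le c_\gamma\psi_n,\\[2pt] n^{-2s/(2s+1)}+n^{-2\alpha/(2\alpha+1)},&C_0\psi_n\le\delta_n\le\delta_0.\end{cases}$$

For example, take $a=1$, which is the decay for Brownian motion, and $\alpha=s=2$. The unrestricted minimax rate is $n^{-4/5}$ throughout. The polynomial-time rate is $(\log n)^{-10}$ below the threshold and $n^{-4/5}$ above it. A constant factor in the strength of the signal separates the two cases.

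## 4 Extensions

The proofs give three further results. The first shows that, for statistical query algorithms, one term is already as hard as infinitely many.

**Proposition 2** *For Gaussian responses and under A-2, the upper bounds in Theorems 1 and 3 also hold for $F=\sum_{k\ge1}f_k(\langle\theta_k,\xi\rangle)$ with $\theta_k\in\Theta$, $f_k\in\mathcal H^s(B_k)$ and $\sum_kB_k\le B$.*

James and Silverman select terms by significance tests. Below the threshold, a term can escape detection altogether.

**Proposition 3** *In the setting of Theorem 3 there is a law $P_0$, under which $Y$ is independent of $X$, with the following property. Suppose that a test making $T$ queries rejects with probability $p$ when answered exactly under $P_0$. Then it rejects with probability at most $p+CT^{-2}$ for some one-term model in $\mathcal G\{c\psi(n,T)\}$ and some valid answers.*

Finally, a strong signal no longer removes the barrier if a single score is non-Gaussian.

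**Proposition 4** *Let $\xi_1$ be uniform on $\{-1,1\}$ and the other scores standard normal, all independent. Then the lower bound $c\psi(n,T)$ of Theorem 3 holds over one-term models satisfying A-1 with $\operatorname{Var}Z_1=1$ and $\operatorname{Var}F\ge c$.*

## 5 Discussion

The lower bounds concern uniform guarantees, and their ridge functions change with $n$. They do not contradict convergence theorems for a fixed model. Indeed, Theorem 2 eventually applies to every fixed model satisfying A-1 and A-3 with $\Delta>0$. Its condition requires $\log n$ to be of order at least $\Delta^{-1/\{(2\alpha+1)s\}}$. For logistic responses and under A-4, Theorem 4 shows that no polynomial-time method can improve this order in the worst case.

Several questions remain. The polynomial exponents in our running times are large, so the procedures establish what is possible and are not proposed as practical replacements for FAME. They use fully observed curves and known smoothness. The lattice bound is proved only for logistic responses, and the sharp dependence on superpolynomial $T$ only for statistical queries. We have not determined the constant in the threshold or the rate for $T$ beyond (4).

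## A Proofs

Under (4), $\Gamma\le n^{2\alpha c_0}$ and $D\le\Gamma^2$. By decreasing $c_0$, we may therefore make any fixed power of $\Gamma$ or $D$ smaller than any prescribed power of $n$. We do this finitely many times without further comment. Since $F$ is bounded, $E(e^{|Y|}\mid X)\le C$. Inner products are extended bilinearly to complex vectors. Write

$$m(z)=b'\Big\{\sum_kf_k(z_k)\Big\},\qquad\text{so that }\mu=m(Z).$$

**Lemma 1** *There is a complex measure $\nu$ on $\{t\in\mathbb R^r:|t|\le\Gamma\}$, of total variation at most $C\Gamma^{2r}$, such that $m_\Gamma(z)=\int e^{i\langle t,z\rangle}\nu(dt)$ is real, $|m_\Gamma|\le C$ everywhere, and $|m-m_\Gamma|\le C\Gamma^{-s}$ for $|z|\le\Gamma$.*

*Proof.* Let $\chi$ be smooth, compactly supported and equal to one on the unit ball. Then $m\chi(\cdot/\Gamma)$ has bounded Hölder norm of order $s$. Convolve it with $\Gamma^rk(\Gamma\,\cdot)$, where the Fourier transform of $k$ is smooth, real, even, supported in the unit ball and equal to one near zero. All moments of $k$ of positive order vanish, so Taylor's theorem bounds the uniform change by $C\Gamma^{-s}$. The Fourier transform of the result is bounded by $C\Gamma^r$ and supported in the ball of radius $\Gamma$. Fourier inversion gives $\nu$. ∎

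### Proof of Theorem 1

Since $2\alpha>1$, we have $\sum_j\bar w_j\le CD$. With independent standard normal $g_j$, A-2 gives

$$Ee^{Q/(4K)}=E\exp\Big\{\sum_j\Big(\frac{\bar w_j}{2K}\Big)^{1/2}g_j\xi_j\Big\}\le\prod_j(1-\bar w_j/2)^{-1/2}\le e^{CD}.$$

Choose $C_1$ so that $P(Q>C_1D)\le e^{-D}\le1/n$.

Let $\theta_k'$ be $\theta_k$ truncated after $n$ coordinates, and let $Z'$ be the corresponding indices. Then $E|Z-Z'|^2\le Cn^{-2\alpha}$, the vector $Z'$ is sub-Gaussian, and $m$ is Lipschitz. By Lemma 1, the function $\mu_1=m_\Gamma(Z')1\{Q\le C_1D\}$ satisfies

$$\|\mu-\mu_1\|^2\le C\Gamma^{-2s}. \tag{5}$$

For $\omega\in\mathbb R^n$ let $\Pi_\omega=\bigotimes_jN(\omega_j,\kappa\bar w_j)$. The Gaussian characteristic function gives the exact identity

$$e^{i\langle\omega,\xi\rangle}=e^{\kappa Q/2}\int e^{i\langle u,\xi\rangle}\Pi_\omega(du). \tag{6}$$

Direct integration, followed by $2w_j-\bar w_j\ge w_j$, gives

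$$\int\Big(\frac{d\Pi_\omega}{d\Pi}\Big)^2d\Pi=\prod_j\frac{w_j\exp[\omega_j^2/\{\kappa(2w_j-\bar w_j)\}]}{\{\bar w_j(2w_j-\bar w_j)\}^{1/2}}\le\Big(\frac{D^D}{D!}\Big)^\alpha\exp\Big(\frac{\sum_jj^{2\alpha}\omega_j^2}{\kappa D^{2\alpha}}\Big).$$

For $\omega(t)=\sum_kt_k\theta_k'$ with $|t|\le\Gamma$, the last exponent is at most $r_0R^2L/\kappa=4C_1r_0R^2D$. The integral is therefore at most $e^{C_2D}$, where $C_2=\alpha+4C_1r_0R^2$.

Put $q=\int(d\Pi_{\omega(t)}/d\Pi)\,\nu(dt)$, and choose $C_3$ so that $\nu$ has total variation at most $\Lambda/3$. By (6) and Minkowski's inequality,

$$\mu_1=W\int q(u)e^{i\langle u,\xi\rangle}\Pi(du),\qquad\int|q|\,d\Pi\le\frac\Lambda3,\qquad\int|q|^2d\Pi\le\frac{\Lambda^2}{9}e^{C_2D}. \tag{7}$$

Consider $G_0=W\operatorname{Re}\{M^{-1}\sum_lq(u_l)e^{i\langle u_l,\xi\rangle}\}$. Averaging over the frequencies gives

$$E\|G_0-\mu_1\|^2\le n^{1/4}\Lambda^2n^{-2}\le1/n.$$

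The coefficients of $G_0$ have $\ell_1$ norm at most $\sqrt2M^{-1}\sum_l|q(u_l)|$. By (7) and Chebyshev's inequality, this is at most $\Lambda$ except with probability $n^{-2}$.

Denote the features by $h_l$. Uniformly over the feasible set,

$$|(P_n-P)(G^2-2YG)|\le\Xi:=\Lambda^2\max_{l,l'}|(P_n-P)h_lh_{l'}|+2\Lambda\max_l|(P_n-P)Yh_l|. \tag{8}$$

Symmetrization and the maximal inequality for Rademacher sums give $E\Xi\le C\Lambda^2n^{1/4}(D/n)^{1/2}\le n^{-1/8}$. When $G_0$ is feasible, the fit $\hat G$ satisfies

$$\|\hat G-\mu\|^2\le\|G_0-\mu\|^2+2\Xi+1/n.$$

Clipping reduces the error and bounds it on the exceptional event. The map $(b')^{-1}$ is Lipschitz on the clipped range. Together with (5), this proves the risk bound. Finally, $M\le T^C$, and the convex quadratic program can be solved in time polynomial in $M$ and $n$. ∎

### Proof of Theorem 2

We first show that every direction is visible at some frequency of size at most $\Gamma$. Let $g(t)=E\{\nabla m(Z)e^{i\langle t,Z\rangle}\}$.

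**Lemma 2** *If $C_0$ is large enough and $\Delta\ge C_0\psi(n,T)$, then every unit vector $v\in\mathbb R^r$ satisfies $\sup_{|t|\le\Gamma}|\langle v,g(t)\rangle|\ge c\Gamma^{-2s-2r-1}$.*

*Proof.* Put $m_v=m(Z)-E\{m(Z)\mid(I-vv^\top)Z\}$. A conditional variance is half the mean squared difference of two conditionally independent copies. Since $b''$ is bounded below on the range of $F$, it follows that $\|m_v\|^2\ge c\Delta$. For large $C_0$, Lemma 1 gives

$$E\{m_v\,m_\Gamma(Z)\}\ge\|m_v\|^2-C\Gamma^{-s}\|m_v\|\ge\Gamma^{-2s}.$$

Hence $|E\,m_ve^{i\langle t,Z\rangle}|\ge c\Gamma^{-2s-2r}$ for some $|t|\le\Gamma$.

Write $t=t'+xv$ with $t'\perp v$, and let $H(y)=E\{m(Z)e^{i\langle t'+yv,Z\rangle}\}$. Gaussian integration by parts gives $H'(y)+yH(y)=i\langle v,g(t'+yv)\rangle$. Therefore

$$E\,m_ve^{i\langle t,Z\rangle}=H(x)-e^{-x^2/2}H(0)=i\int_0^xe^{-(x^2-y^2)/2}\langle v,g(t'+yv)\rangle\,dy.$$

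The path of integration has length at most $\Gamma$ and stays in the ball of radius $\Gamma$. ∎

Let $s'=\min(s,2)$. Since $\alpha>1/2$ and $s'>1$, we can fix $\varepsilon>0$ so small that, for large $n$,

$$\eta\le n^{-1/4},\qquad\eta\sqrt J\le1,\qquad\eta^{2s'}+\eta^2n^{-(s'-1)/16}\le J^{-2\alpha}. \tag{9}$$

*The search set.* Truncation and rounding toward zero place every $\theta\in\Theta$ within $(1+R)D_1^{-\alpha}$ of $\mathcal N$. Points of $\mathcal N$ correspond to integer vectors $z$ with $\sum_{j\le D_1}(j/D_1)^{2\alpha}z_j^2\le R^2D_1$. Thus

$$\#\mathcal N\le e^{R^2D_1}\prod_{j\le D_1}\sum_{z\in\mathbb Z}e^{-(j/D_1)^{2\alpha}z^2}\le e^{R^2D_1}\prod_{j\le D_1}\{1+\sqrt\pi(D_1/j)^\alpha\}\le e^{CD_1}.$$

These points can be enumerated one coordinate at a time.

*The population vectors.* Let $U$ have columns $\theta_1,\dots,\theta_r$, and let $V$ be their span. Since $U^\top\Sigma U=I$, the singular values of $U$ lie in $[K^{-1/2},K^{1/2}]$. Define

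$$S(u)=U\,E\{\nabla m(Z)e^{i\langle u,\xi\rangle}\}.$$

Its real and imaginary parts lie in $V$ and have bounded norm. Their coordinates beyond $J$ have norm at most $CJ^{-\alpha}$. Put $t(u)=U^\top\Sigma u$. The residual $\langle u,\xi\rangle-\langle t(u),Z\rangle$ is independent of $Z$. Writing $\sigma_u^2$ for its variance, we have

$$S(u)=e^{-\sigma_u^2/2}\,Ug\{t(u)\},\qquad\sigma_u^2\le K|u-Ux|^2\quad\text{for all }x\in\mathbb R^r.$$

Choose $U^\circ$ with columns in $\mathcal N$ and $\|U^\circ-U\|_{\rm op}\le CD_1^{-\alpha}$. For $u=U^\circ x$ with $|x|\le3\Gamma$, we get $\sigma_u^2\le CC_4^{-2\alpha}L$, where $C$ does not depend on $C_4$. Fix the integer $C_4$ so that this is at most $\varepsilon L$. Then $\#\mathcal U\le e^{CD}$.

The matrix $U^\top\Sigma U^\circ$ is within $1/2$ of the identity. Hence every $|t|\le\Gamma$ is within $C/n$ of $t(u)$ for some $u=U^\circ x\in\mathcal U$. The function $g$ is Lipschitz, and $|U^\top v|\ge K^{-1/2}$ for unit $v\in V$. Lemma 2 now gives

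$$\max_{u\in\mathcal U}|\langle v,S(u)\rangle|\ge2n^{-\varepsilon}\quad\text{for every unit }v\in V. \tag{10}$$

*Sampling error.* Gaussian integration by parts gives

$$E\big(Y\xi e^{i\langle u,\xi\rangle}\big)=\Sigma\,x(u),\qquad x(u)=S(u)+iu\,E\big(Ye^{i\langle u,\xi\rangle}\big).$$

Here $|x(u)|\le C\Gamma$, and $u$ is supported on the first $D_1\le J$ coordinates. The first $J$ coordinates of $\Sigma x(u)$ therefore differ from $\Sigma_Jx(u)_{1:J}$ by a vector of norm at most $CJ^{-\alpha}$, where $\Sigma_J$ is the leading $J\times J$ block.

The variables $Y$ and $Y\xi_j$ have $L^p$ norms at most $Cp^{3/2}$. By the Marcinkiewicz–Zygmund inequality, each scalar mean involving $Y$ in $\hat S(u)$ has error of $L^p$ norm at most $Cp^2/\sqrt n$. Take $p$ to be a large multiple of $D$. Markov's inequality and a union bound show that all these errors are at most $CD^2/\sqrt n$, except with probability $1/n$. Also $\|\hat\Sigma_J-\Sigma_J\|_{\rm op}\le C(J/n)^{1/2}$, except with probability $2e^{-J}$ (Vershynin, 2018, Theorem 4.6.1). Since $(J/n)^{1/2}\asymp J^{-\alpha}$, with probability at least $1-C/n$,

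$$\max_{u\in\mathcal U}|\hat S(u)-S(u)|\le C\Gamma D^2J^{-\alpha}\le n^\varepsilon J^{-\alpha}. \tag{11}$$

*Step 1.* Work on this event, with the true $r$. Any subspace of dimension less than $r$ is orthogonal to some unit $v\in V$. By (9)–(11), each selected vector is therefore at distance at least $n^{-\varepsilon}/2$ from the span of its predecessors. The matrix of selected vectors has bounded columns, and its singular values have product at least $(n^{-\varepsilon}/2)^r$. Its smallest singular value is thus at least $cn^{-r\varepsilon}$.

By (11), every unit vector of $\hat V$ is within $Cn^{(r+1)\varepsilon}J^{-\alpha}$ of $V$. The two spaces have equal dimension, so the same holds with their roles reversed. Consequently some listed tuple satisfies $|\tilde\theta_k-\theta_k|\le\eta$ for all $k$. Condition on the first subsample and fix this tuple.

*Step 2.* Piecewise Taylor polynomials in $\mathcal P$ approximate $f_k(\tilde Z_k)$ with squared error at most

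$$C\sum_l\{(1+l^2)/N\}^{2s}P(l\le\tilde Z_k<l+1)+Ce^{-cN}\le CN^{-2s}.$$

Also $\|\sum_kf_k(\tilde Z_k)-F\|\le C\eta$. Put $e(z)=\sum_k(\tilde f_k-f_k)(z_k)$, which is uniformly bounded. Lemma 3 in Appendix B and (9) give $E\|e(\tilde Z)\|^2\le Cn^{-1/2}$.

The vector $\tilde Z$ is Gaussian with covariance $I+O(\eta)$. The density of $\tilde Z+he_k$ relative to $\tilde Z$ therefore has bounded second moment. Cauchy–Schwarz and boundedness of $e$ give $E\|e(\tilde Z+he_k)\|^2\le Cn^{-1/4}$. The difference $e(z+he_k)-e(z)$ involves only the $k$th term, so

$$E\|(\dot f_k-f_k')(\tilde Z_k)\|^2\le C\{n^{-1/4}h^{-2}+h^{2(s'-1)}\}\le Cn^{-(s'-1)/8}. \tag{12}$$

*Step 3.* By (9), class (2) is uniformly bounded. Its dimension is $O(N+J)=O(n\rho_n)$. Take $g_k$ to be the Taylor approximant above and $v_k=(\theta_k-\tilde\theta_k)_{1:J}$. Compare the resulting function with the expansion

$$f_k(Z_k)=f_k(\tilde Z_k)+f_k'(\tilde Z_k)\langle\theta_k-\tilde\theta_k,\xi\rangle+O\big(|\langle\theta_k-\tilde\theta_k,\xi\rangle|^{s'}\big).$$

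Its expected squared distance from $F$ is at most

$$C\big\{N^{-2s}+\eta^{2s'}+J^{-2\alpha}+\eta^2n^{-(s'-1)/16}+e^{-cJ}\big\}\le C\rho_n.$$

The five terms come from $g_k$, the remainder, the coordinates beyond $J$, the estimated derivative and the indicator. The fourth uses (12), Cauchy–Schwarz and boundedness of $\dot f_k-f_k'$. Lemma 3 shows that the fit for this tuple has risk at most $C\rho_n$.

*Step 4.* There are at most $n^C$ uniformly bounded fits. By Lemma 3, the selected one has risk at most $C(\rho_n+L/n)$. Failure of (11) contributes at most $C/n$. Step 1 takes time $T^C$, and the remaining steps solve polynomially many convex programs of polynomial size. ∎

### Proof of Theorem 3

For the upper bound, the estimator of Section 2.1 uses only the means in (8). Truncate $Y$ at $\pm L^2$, which changes these means by at most $1/n$, and query them after rescaling. The error corresponding to $\Xi$ is again at most $n^{-1/8}$, so the proof of Theorem 1 applies.

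For the lower bound, let $d$ be a large integer multiple of $D$. Random signs and Hoeffding's inequality give a set $\mathcal V$ of unit vectors, supported on coordinates $2,\dots,d+1$, with

$$\#\mathcal V\ge e^{cd}\ge T^5,\qquad|\langle v,v'\rangle|\le1/2\quad(v\ne v').$$

Put

$$\tau=(d+1)^{-\alpha},\qquad\theta_v=(1-\tau^2)^{1/2}e_1+\tau v,\qquad\Omega=4\sqrt L/\tau,\qquad A=c\,\Omega^{-s}.$$

Then $\theta_v$ is a unit vector in $\Theta$ and $A^2\asymp\psi(n,T)$. For small $c$, the function $A\cos(\Omega\,\cdot)$ belongs to $\mathcal H^s(B/2)$. Let $\vartheta_v=\Omega\langle\theta_v,\xi\rangle$ modulo $2\pi$, and let $P_v$ be the law with

$$F_v=H(\xi_1)+A\cos\vartheta_v.$$

The theorem needs only $H=0$. For later use we allow any bounded $H$ and any law of $\xi_1$ independent of the other scores.

Given $\xi_1$, the pair $(\vartheta_v,\vartheta_{v'})$ is a Gaussian vector with covariance at least $8LI$, reduced modulo $2\pi$. Its Fourier coefficient at $l\in\mathbb Z^2$ has modulus at most $n^{-4|l|^2}$. Its density relative to the uniform law is therefore $1+O(n^{-4})$, uniformly. In particular,

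$$\operatorname{Var}(A\cos\vartheta_v)\ge A^2/3,\qquad\|F_v-F_{v'}\|^2\ge A^2/2. \tag{13}$$

Let $\bar p(y\mid\xi_1)$ be the average of $p(y\mid H+A\cos\vartheta)$ over uniform $\vartheta$. Let $P_0$ have this response density and the same predictor law. Then $dP_v/dP_0=\ell_v:=\ell(\vartheta_v,Y,\xi_1)$, where $\ell-1$ has zero average in its first argument.

Jensen's inequality gives $\bar p(y\mid\xi_1)\ge cp(y\mid H)$. For bounded $x$,

$$\int\frac{p(y\mid H+x)^2}{p(y\mid H)}=\exp\{b(H+2x)-2b(H+x)+b(H)\}\le C.$$

Thus the average of $(\ell-1)^2$ over uniform $\vartheta$ has bounded $P_0$ expectation. Under $P_0$, conditioning on $Y$ as well as $\xi_1$ does not change the law of the phases. The density estimate then gives

$$E_0(\ell_v-1)^2\le C,\qquad|E_0(\ell_v-1)(\ell_{v'}-1)|\le Cn^{-4}.$$

Suppose that a query satisfies $|E_vq-E_0q|>1/(2n)$ for $k$ values of $v$. Summing with suitable signs and applying Cauchy–Schwarz,

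$$\frac k{2n}\le\Big\|\sum\pm(\ell_v-1)\Big\|_{L^2(P_0)}\le(Ck+Ck^2n^{-4})^{1/2}.$$

Hence $k\le Cn^2$.

Fix the algorithm's random bits and answer every query by $E_0q$. All these answers are within $1/(2n)$ of $E_vq$, except for a fraction $CTn^2/T^5\le CT^{-2}$ of $\mathcal V$. By (13), the resulting output is within $A/3$ of at most one $F_v$.

Under $P_v$, let the oracle return $E_0q$ whenever this is valid, and the exact mean otherwise. Averaging over the random bits shows that, for some $v$, the error is at least $A/3$ with probability at least $1/2$. ∎

### Proof of Theorem 4

Write $\lambda=\lambda(\mathcal L)$ and $g_\sigma(x)=\exp(-\pi|x|^2/\sigma^2)$. Let $\mathcal D_\sigma$ be the law on the dual lattice $\mathcal L^*$ with masses proportional to $g_\sigma$. We use four published facts.

* **F-1** If $\sigma$ exceeds $2^{2d}$ times the length of every vector in a basis of $\mathcal L^*$, then $\mathcal D_\sigma$ can be sampled in polynomial time to within total variation $2^{-cd}$ (Regev, 2009, Lemma 3.2).
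* **F-2** Let $h<\lambda/2$. Given an oracle returning the nearest point of $\mathcal L$ for inputs within distance $h$ of $\mathcal L$, a polynomial-time quantum algorithm samples $\mathcal D_{\sqrt d/(\sqrt2h)}$ to within total variation $2^{-cd}$ (Regev, 2009, Lemma 3.14).
* **F-3** $\sum_{y\in\mathcal L\setminus\{0\}}\exp(-\pi d|y|^2/\lambda^2)\le2^{-d}$ (Banaszczyk, 1993; Micciancio and Regev, 2007, Lemma 3.2).
* **F-4** For large $d$, points within $2^{-d}\lambda$ of $\mathcal L$ can be decoded in polynomial time (Babai, 1986).

Put $\Omega=4\sqrt d\,(d+1)^\alpha$ and $A=c\,\Omega^{-s}$ with $c$ small, so that $A^2\asymp d^{-(2\alpha+1)s}$.

**Claim.** *Suppose that an estimator using $n$ observations and time $T\ge n$ has risk at most $10^{-9}A^2$ for all models of the theorem with $\operatorname{Var}F\ge A^2$. There is an absolute $c'>0$ such that, if $n\le2^{c'd}$ and $d$ is large, the decoding problem is solvable with probability at least $2/3$ in quantum time $(Td)^C$.*

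*Simulating the model.* Suppose that independent samples from $\mathcal D_\sigma$ are available, where $\sigma\ge12d/\lambda$. Put $h=\sqrt{2d}/\sigma<\lambda/2$. Let the target be $t=y_0+w$, with $y_0\in\mathcal L$ and $|w|\le h$. Define

$$\sigma_1=\frac{\sigma}{4\sqrt d},\qquad\sigma_0^2=\sigma^2+\sigma_1^2,\qquad\sigma_2=\frac{\sigma\sigma_1}{\sigma_0}\ge\frac{2\sqrt d}\lambda.$$

Draw $x\sim\mathcal D_\sigma$, and then draw $z$ with density $\sigma_1^{-d}g_{\sigma_1}(z-x)$. Set $(\xi_2,\dots,\xi_{d+1})=\sqrt{2\pi}\,z/\sigma_0$. Generate the other scores as independent standard normals when they are needed. Let $Y$ be Bernoulli with mean

$$\tfrac12+A\cos(\Omega\xi_1+2\pi\langle t,x\rangle).$$

Since $\langle y_0,x\rangle$ is an integer, $t$ may be replaced here by $w$.

We have $g_\sigma(x)g_{\sigma_1}(z-x)=g_{\sigma_0}(z)g_{\sigma_2}(x-\sigma^2z/\sigma_0^2)$. Poisson summation therefore gives

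$$\sum_{x\in\mathcal L^*}\mathcal D_\sigma(x)\frac{g_{\sigma_1}(z-x)}{\sigma_1^d}e^{2\pi i\langle u,x\rangle}=\frac{g_{\sigma_0}(z)}{\sigma_0^d}\cdot\frac{\sum_{y\in\mathcal L}g_{1/\sigma_2}(u-y)\,e^{2\pi i(\sigma/\sigma_0)^2\langle u-y,z\rangle}}{\sum_{y\in\mathcal L}g_{1/\sigma}(y)}.$$

For $|u|\le h$ and $y\ne0$, we have $|u-y|\ge|y|/2$. By F-3, the terms with $y\neq0$ contribute at most $2^{-d}$ to each sum on the right.

Apply this with $u=0$ and $u=w$. The law of $(\xi,Y)$ is within total variation $C2^{-d}$ of the law with independent standard normal scores and

$$\mu=\tfrac12+A'\cos(\Omega\xi_1+\langle\omega,\xi\rangle). \tag{14}$$

Here $\omega$ occupies coordinates $2,\dots,d+1$, and

$$A'=Ae^{-\pi\sigma_2^2|w|^2}\in[A/2,A],\qquad\omega=\zeta w/h,\qquad\zeta=2\sqrt{\pi d}\,\sigma/\sigma_0\in[3\sqrt d,4\sqrt d].$$

Let $\Omega'=(\Omega^2+|\omega|^2)^{1/2}\le2\Omega$. Then (14) is a one-term logistic model with

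$$\theta=(\Omega e_1+\omega)/\Omega',\qquad f(z)=\operatorname{logit}\{\tfrac12+A'\cos(\Omega'z)\}.$$

We have $|\theta|=1$ and $\sum_jj^{2\alpha}\theta_j^2\le2$. The $k$th derivative of $f$ is bounded by $C_kA\Omega^k$, so $f\in\mathcal H^s(B)$ for small $c$. Since the logit has slope at least four, $\operatorname{Var}F\ge16\operatorname{Var}\mu\ge A^2$. The assumed risk bound therefore applies to (14).

*Recovering the frequency.* Run the estimator on $n$ simulated observations and put $\hat\mu=b'(\hat F)$. By Markov's inequality, $\|\hat\mu-\mu\|^2\le10^{-9}A^2$ with probability at least $15/16-Cn2^{-d}$. On this event, take a fresh standard normal sequence $\xi$. For any $|v|\le2$, Cauchy–Schwarz applied to the Gaussian shift density gives

$$P\{|\hat\mu-\mu|(\xi+v)>A/100\}\le e^{|v|^2/2}(10^{-5})^{1/2}\le1/20.$$

Define

$$\Phi(\xi)=\hat\mu(\xi)-\tfrac12-i\Big\{\hat\mu\Big(\xi+\frac{\pi e_1}{2\Omega}\Big)-\tfrac12\Big\}.$$

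If $\hat\mu$ were exact, this would equal $A'\exp\{i(\Omega\xi_1+\langle\omega,\xi\rangle)\}$. Let $2\le j\le d+1$ and $0<u\le1$. A union bound over four evaluations shows that, with probability at least $4/5$, the argument of $\Phi(\xi+ue_j)\overline{\Phi(\xi)}$ is within $1/10$ of $u\omega_j$ modulo $2\pi$.

Repeat this $Cd$ times and choose a reading within $1/5$ of a majority of the readings. Its error is at most $3/10$, except with probability $e^{-d}$. Do so for $u=2^{-k},2^{-k+1},\dots,1$, where $k=\lceil\log_2(4\sqrt d)\rceil$. At the first scale $|u\omega_j|\le1$, so there is no ambiguity modulo $2\pi$. At each later scale, twice the previous value resolves the ambiguity, because $6/10+3/10<\pi$.

Thus one run finds every $\omega_j$ to within $3/10$ with probability at least $4/5$. Take coordinatewise medians over polynomially many runs with fresh samples. For any prescribed polynomial $p$, this reduces the failure probability to $2^{-p(d)}$. The estimate $\hat w=h\hat\omega/\zeta$ then satisfies $|\hat w-w|\le h/10$.

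*Exact decoding.* The point $2(t-\hat w)$ is within $h$ of $2y_0\in\mathcal L$, so the procedure can be repeated. After $d$ repetitions, division by $2^d$ gives a point within $2^{-d}h$ of $y_0$. Then F-4 recovers $y_0$.

This decoder uses $N_0=n\,\mathrm{poly}(d)$ samples from $\mathcal D_\sigma$. Choose $p$ large enough for a union bound over all targets of the polynomial bit lengths used by F-2 and by the given instance. With probability at least $1-2^{-d}$ over its samples and random bits, the decoder is correct for all such targets within distance $h$ simultaneously. With these samples and bits fixed, it is a deterministic circuit and can serve as the oracle in F-2. Since $\sqrt d/(\sqrt2h)=\sigma/2$, we obtain $N_0$ new samples whose joint law is within $2^{-d}+N_02^{-cd}$ of $\mathcal D_{\sigma/2}^{\otimes N_0}$.

Start from F-1 with $\sigma=2^{\mathrm{poly}(d)}\ge24d/\lambda$. In each round, apply the current decoder to the given instance and then halve $\sigma$. Within polynomially many rounds we reach $12d/\lambda\le\sigma<24d/\lambda$. In that round $h>\lambda/(17\sqrt d)$, so the instance is solved. Return the closest lattice point found in any round, which requires no knowledge of $\lambda$. The total error probability up to the decisive round is at most $n\,\mathrm{poly}(d)\,2^{-cd}$. This tends to zero for small $c'$, which proves the claim.

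For (i), take $d=\lceil C_\gamma\log n\rceil$ and $T=n^\gamma$, so that $A^2\asymp\psi_n$. Given $d$, run the reduction for every $n\le e^{d/C_\gamma}$ and keep the closest lattice point. For large $C_\gamma$, all these $n$ are at most $2^{c'd}$ and the total time is at most $2^{c_*d}$. Choose $c_\gamma$ so that $c_\gamma\psi_n\le10^{-9}A^2$. If (i) failed for infinitely many $n$, this algorithm would succeed in infinitely many dimensions, contradicting A-4.

For (ii), take $n$ to be a sufficiently large power of $d$ and apply the claim. ∎

### Proofs of Propositions 2–4

For Proposition 2 we have $\mu=F$. Apply Lemma 1, with $r=1$, to each $f_k$ separately. The approximation error and the total variation of the measure are then bounded by $CB_k\Gamma^{-s}$ and $CB_k\Gamma^2$. Summing over $k$ gives (5) and (7), and the rest of the proof is unchanged.

For Proposition 3, take $P_0$ from the proof of Theorem 3 with $H=0$. For uniformly chosen $v$, the runs under $P_v$ and $P_0$ coincide except with probability $CT^{-2}$.

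For Proposition 4, fix $B_0>0$ and $f_0\in\mathcal H^s(B/2)$ such that $f_0(z)=B_0\operatorname{sign}z$ for $|z|\ge1/2$. Use the ridge function $f_0(z)+A\cos\Omega z$ with the directions $\theta_v$. We have $f_0(\langle\theta_v,\xi\rangle)=B_0\xi_1$ unless $\tau|\langle v,\xi\rangle|>1/4$. Since $2\alpha>1$, that event has probability at most

$$2\exp\{-(d+1)^{2\alpha}/32\}\le e^{-3d}\le n^{-3}.$$

The resulting law is therefore within total variation $n^{-3}$ of $P_v$ with $H=B_0\xi_1$. Its regression function is within $Ce^{-3d/2}=o(A)$ of $F_v$ and has variance at least $B_0^2/2$. Answers within $1/(2n)$ of $E_vq$ remain valid, so the proof of Theorem 3 gives error at least $A/4$ with probability at least $1/2$. ∎

## B Auxiliary results

The empirical process inequalities used below can be found in van der Vaart and Wellner (1996).

**Lemma 3** *Let $\mathcal C$ be a uniformly bounded class, and let $\hat G$ minimize $P_n\{b(G)-YG\}$ over $\mathcal C$ to within $1/n$. Suppose either that $\mathcal C$ is convex and lies in a linear space of dimension at most $p$, where $p\ge\log n$, or that $\mathcal C$ is finite and $p=1+\log\#\mathcal C$. Then*

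$$E\|\hat G-F\|^2\le C\Big(\inf_{G\in\mathcal C}\|G-F\|^2+p/n\Big),$$

*where $C$ also depends on the uniform bound.*

*Proof.* Put $\ell_G=b(G)-YG$. Taylor's theorem gives $P(\ell_G-\ell_F)\asymp\|G-F\|^2$.

In the finite case, $E|\ell_G-\ell_F|^k\le k!\,C^k\|G-F\|^2$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-e^{-x}$, every $G\in\mathcal C$ satisfies

$$|(P_n-P)(\ell_G-\ell_F)|\le\tfrac12P(\ell_G-\ell_F)+C(p+x)/n.$$

Compare $\hat G$ with the best element and integrate over $x$.

In the convex case, fix $G_0\in\mathcal C$. Let $x^2\ge C(\|G_0-F\|^2+p/n)$ with $C$ large, and put

$$V(x)=\sup_{G\in\mathcal C,\ \|G-G_0\|\le x}|(P_n-P)(\ell_G-\ell_{G_0})|.$$

Suppose that $\|\hat G-G_0\|>x$. By convexity, the point $G$ at distance $x$ from $G_0$ on the segment to $\hat G$ satisfies $P_n(\ell_G-\ell_{G_0})\le1/n$. This forces $V(x)\ge cx^2$.

Symmetrization, contraction for the term $b(G)$, and Cauchy–Schwarz in an orthonormal basis give $EV(x)\le Cx(p/n)^{1/2}$. The summands have envelope $C(1+|Y|)$, so the Hoffmann-Jørgensen inequality yields

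$$\{EV(x)^4\}^{1/4}\le C\{EV(x)+(\log n)/n\}\le Cx(p/n)^{1/2}.$$

Hence $P(\|\hat G-G_0\|>x)\le C\{p/(nx^2)\}^2$. Integration completes the proof. ∎

### Proof of Proposition 1

The ellipsoid $\Theta$ has an $x$-net in $\ell_2$ with log cardinality at most $Cx^{-1/\alpha}$. Cover $\mathcal H^s(B)$ on each $[l,l+1)$ to uniform accuracy $x(1+l^2)^s$, using the zero function when this exceeds $B$. The total log cardinality is at most $Cx^{-1/s}$. Under A-2, these nets approximate every $F$ to within $Cx$. Lemma 3 with $x^2=\rho_n$ gives the upper bound.

For the lower bound, take $r=1$ and $\Sigma=I$. The Kullback–Leibler divergence per observation is at most $C\|F-F'\|^2$. Fix a small $B_1>0$. With $\theta=e_1$, adding the usual disjoint bumps on $[0,1]$ to $B_1\cos z$ gives the bound $cn^{-2s/(2s+1)}$ (Tsybakov, 2009, Section 2.6).

Next keep $f(z)=B_1\cos z$, and use the directions $\theta_v$ from the proof of Theorem 3 with $d=J$ and $\tau=cJ^{-\alpha}$. For two distinct such indices $Z$ and $Z'$, the variables $Z+Z'$ and $Z-Z'$ are independent. Therefore

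$$E(\cos Z-\cos Z')^2=4E\sin^2\frac{Z+Z'}2\;E\sin^2\frac{Z-Z'}2\asymp\tau^2.$$

There are $e^{cJ}$ alternatives, and $n\tau^2$ is a small multiple of $J$. Fano's inequality gives the bound $cn^{-2\alpha/(2\alpha+1)}$. All these models have $\operatorname{Var}F\ge\delta_0$ for a fixed $\delta_0>0$. ∎

### Derivation of (3)

Let $c_{kq}$ be the orthonormal Hermite coefficients of $f_k$. The component of $F$ of degree $q$ corresponds isometrically to the symmetric tensor $\sum_kc_{kq}e_k^{\otimes q}$. Conditioning on $(I-vv^\top)Z$ applies $I-vv^\top$ to every factor. Applying it to the first factor alone already reduces the squared norm by

$$\Big|\sum_kc_{kq}v_ke_k^{\otimes(q-1)}\Big|^2=\sum_kv_k^2c_{kq}^2,\qquad q\ge2.$$

Sum over $q\ge2$. Since $|v|=1$, and $\sum_{q\ge2}c_{kq}^2$ is the squared distance from $f_k$ to the affine functions, (3) follows. ∎
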